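# A short proof of the asymptotic normality of quadratic forms with random vectors of increasing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Schick proved two central limit theorems for the squared norm of a shifted, normalized sum of independent and identically distributed centered random vectors of growing dimension. Both require that the dispersion matrices have bounded eigenvalues and diverging euclidean norm, and that the term linear in the shift is negligible. The first adds three growth conditions on moments of order four, the second a Lindeberg condition and a trace condition. This note derives both theorems, with unchanged hypotheses, from one elementary inequality for a characteristic function. The argument uses no martingales and no other central limit theorem, and it computes no moment of a sum beyond the second.

**Key words:** Characteristic function; Stein–Tikhomirov method; degenerate U-statistic; Lindeberg condition; increasing dimension.

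## 1. Introduction

For each $n$, consider independent copies $\xi_{n,1},\dots,\xi_{n,n}$ of a centered, square-integrable random vector in $\mathbb R^{r_n}$, together with a non-random vector $\mu_n\in\mathbb R^{r_n}$. Write $V_n$ for the dispersion matrix of $\xi_{n,1}$, $\rho_n$ for its largest eigenvalue and $|\cdot|$ for the euclidean norm, and put

$$\sigma_n=\sqrt{\operatorname{trace}(V_n^2)},\qquad \tilde\xi_n=n^{-1/2}\sum_{j=1}^n\xi_{n,j}.$$

The subject of this note is the limit theorem

$$\frac{|\tilde\xi_n+\mu_n|^2-|\mu_n|^2-\operatorname{trace}(V_n)}{\sqrt2\,\sigma_n}\Longrightarrow N(0,1).\tag{1.1}$$

Portnoy (1988) obtained it for $\mu_n=0$ and identity dispersion matrix, assuming $r_n\to\infty$, $r_n=o(n)$ and uniformly bounded sixth moments of the coordinates. Hjort, McKeague and Van Keilegom (2009) applied his result to empirical likelihoods with many constraints. Peng and Schick (2018) relaxed the moment requirements. Their standing assumptions are

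$$\rho_n=O(1),\tag{C1}$$

$$\sigma_n\to\infty,\tag{C2}$$

$$\mu_n^\top V_n\mu_n=o(\sigma_n^2).\tag{C3}$$

Their first theorem supplements these with

$$\operatorname{Var}[|\xi_{n,1}|^2]=o(n\sigma_n^2),\tag{1.2}$$

$$\operatorname{Var}[\xi_{n,1}^\top V_n\xi_{n,1}]=o(n\sigma_n^4),\tag{1.3}$$

$$E[(\xi_{n,1}^\top\xi_{n,2})^4]=o(n^2\sigma_n^4).\tag{1.4}$$

**Theorem 1** (Peng and Schick). *Under (C1)–(C3) and (1.2)–(1.4), the convergence (1.1) takes place.*

Their second theorem needs no fourth moments. It asks instead for

$$\operatorname{trace}(V_n)=O(\sigma_n^2)\tag{C4}$$

and

$$L_n(\epsilon)=E\big[|\xi_{n,1}|^2\mathbf 1[|\xi_{n,1}|>\epsilon\sqrt n]\big]\to0\quad\text{for every }\epsilon>0.\tag{L}$$

**Theorem 2** (Peng and Schick). *Under (C1)–(C4) and (L), the convergence (1.1) takes place.*

The difficulty in both theorems lies in the standardized sum $U_n$ of the products $\xi_{n,j}^\top\xi_{n,k}$ with $j<k$. We show that its characteristic function nearly solves the equation $\phi'(t)=-t\phi(t)$. To do so we single out *two* observations and hold the others fixed. The critical error term then factors into the inner product of a vector with itself, and the Cauchy–Schwarz inequality bounds it by a multiple of $\rho_n/\sigma_n$.

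Section 2 compares this argument with earlier ones and records what it borrows. Section 3 proves the inequality for the characteristic function, and Section 4 deduces the two theorems.

## 2. Discussion of the method

**Remark 1.** Peng and Schick apply the martingale central limit theorem to $U_n$, so they must prove that a sum of conditional variances stabilizes and verify a conditional Lindeberg condition. For Theorem 1 they bound the variance of a sum of squared norms of partial sums, and the fourth moments of the martingale differences. For Theorem 2 they also use Kolmogorov's maximal inequality, replace the vectors by truncated and recentered ones, and control the resulting change in the dispersion matrix. None of these steps occurs below. The only limit theorems we quote are Lévy's continuity theorem and Slutsky's lemma.

**Remark 2.** The variable $U_n$ is a degenerate U-statistic, and other routes to its normality are known.

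- Hall (1984) and de Jong (1987) also work with martingales. Hall's theorem would require (1.4) with $n$ in place of $n^2$.
- Theorem 3.3 of Döbler and Peccati (2019) gives the normality of $U_n$, with a rate, under the conditions of Theorem 1. It rests on the exchangeable pair bounds of Döbler and Peccati (2017) and a product formula for U-statistics, and it assumes finite fourth moments of the kernel.
- Xu, Zhang and Wu (2014) first replace the observations by Gaussian vectors and then apply Lindeberg's theorem to a weighted sum of chi-square variables. They need moments of $\xi_{n,1}^\top\xi_{n,2}$ of order greater than two, but they also cover non-normal limits.

The present proof needs neither a concentration estimate for a conditional variance nor an intermediate Gaussian model, and one lemma serves for both theorems.

**Remark 3.** Several ingredients are not new. Proving normality through a differential equation for the characteristic function is the method of Tikhomirov (1980), which builds on Stein (1972). Götze and Tikhomirov (1999) treat quadratic forms in scalar variables by characteristic functions. Removing all summands that share an index with a given one is how Stein's method handles dissociated sums, see Barbour and Eagleson (1985). Conditioning so that a characteristic function splits into a product is a standard device for U-statistics, see Bentkus and Götze (1999). The last term of (3.3) has the form of a zero bias expectation as in Goldstein and Reinert (1997).

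The decomposition (4.1) and the treatment of its two negligible terms follow Peng and Schick, and are proved again here. They also use, for another purpose, the form of the Cauchy–Schwarz inequality that leads to (3.4). The contribution of this note is the combination of these devices in Lemma 1, which we have not found in the literature.

## 3. An auxiliary inequality

In this section $n\ge3$ is fixed, $\sigma_n$ is positive, and the index $n$ is suppressed. Nothing beyond finite second moments is assumed. Put

$$N=\binom n2,\qquad Y_{jk}=\frac{\xi_j^\top\xi_k}{\sigma},\qquad U=\frac1{\sqrt N}\sum_{j<k}Y_{jk},$$

and

$$Y=Y_{12},\qquad q=E[Y^2\mid\xi_1]=\frac{\xi_1^\top V\xi_1}{\sigma^2}.$$

Then $E[Y^2]=E[q]=1$. The variables $Y_{jk}$, $j<k$, are orthonormal: of two distinct pairs, one contains an index missing from the other, and integrating over that observation first gives zero.

Sorting the summands according to whether they involve $\xi_1$ or $\xi_2$, we write $U=B+A_1+A_2+H$ with

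$$B=\frac1{\sqrt N}\sum_{3\le j<k\le n}Y_{jk},\qquad A_j=\frac1{\sqrt N}\sum_{k=3}^nY_{jk}\quad(j=1,2),\qquad H=\frac Y{\sqrt N}.$$

Orthonormality gives

$$E[A_1^2]=E[A_2^2]=\frac{n-2}N\le\frac2n,\qquad E[H^2]=\frac1N\le\frac2n.\tag{3.1}$$

**Lemma 1.** *With $a=E[Y^2\min(1,|H|)]$ and $b=E[q\min(1,|A_1|)]$, one has for every real $t$*

$$\big|E[e^{itU}]-e^{-t^2/2}\big|\le t^2(2+|t|)\,\Delta,\qquad \Delta=\frac{2\rho}{\sigma}+\frac5{\sqrt n}+a+2b.\tag{3.2}$$

*Proof.* The function $\phi(t)=E[e^{itU}]$ is continuously differentiable because $U$ is integrable. Since $U$ is symmetric in the observations,

$$\phi'(t)=iE[Ue^{itU}]=i\sqrt N\,E[Ye^{itU}].$$

Substituting $e^{itH}=1+itH\int_0^1e^{itsH}\,ds$ and $\sqrt N H=Y$ yields

$$\phi'(t)=i\sqrt N\,E\big[Ye^{it(B+A_1+A_2)}\big]-t\int_0^1E\big[Y^2e^{it(B+A_1+A_2+sH)}\big]\,ds.\tag{3.3}$$

*The first term is small.* Let $E_0$ denote integration over $\xi_1$ and $\xi_2$ with $\xi_3,\dots,\xi_n$ held fixed. Under $E_0$, the variable $B$ is constant and the pairs $(\xi_1,A_1)$ and $(\xi_2,A_2)$ are independent and identically distributed. Hence

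$$E_0\big[Ye^{it(B+A_1+A_2)}\big]=\frac{e^{itB}}{\sigma}\,m^\top m,\qquad m=E_0[\xi_1e^{itA_1}]=E_0[\xi_1(e^{itA_1}-1)],$$

where the last equality holds because $\xi_1$ is centered. For a complex unit vector $u$ with conjugate transpose $u^*$, we have $E_0[|u^*\xi_1|^2]=u^*Vu\le\rho$. The Cauchy–Schwarz inequality and the bound $|e^{ix}-1|\le|x|$ therefore give

$$|m^\top m|\le|m|^2=\sup_{|u|=1}|u^*m|^2\le\rho\,t^2E_0[A_1^2].\tag{3.4}$$

By (3.1) and $\sqrt N\le n$, the first term in (3.3) has modulus at most $2t^2\rho/\sigma$.

*The second term is close to $-t\phi(t)$.* As $B$ is independent of $Y$, we have $E[Y^2e^{itB}]=E[e^{itB}]$. For $0\le s\le1$, both $B+A_1+A_2+sH$ and $U$ lie within $D=|A_1|+|A_2|+|H|$ of $B$. Using $|e^{itx}-e^{ity}|\le(2+|t|)\min(1,|x-y|)$ twice, we obtain

$$\big|E[Y^2e^{it(B+A_1+A_2+sH)}]-\phi(t)\big|\le(2+|t|)\big(E[Y^2\min(1,D)]+E[D]\big).$$

Here $E[D]\le3\sqrt{2/n}\le5/\sqrt n$ by (3.1). Since $A_1$ does not involve $\xi_2$, integrating over $\xi_2$ shows that $E[Y^2\min(1,|A_1|)]=b$. By symmetry the same holds for $A_2$, so $E[Y^2\min(1,D)]\le a+2b$.

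The two estimates together give $|\phi'(t)+t\phi(t)|\le|t|(2+|t|)\Delta$ for all $t$. Now (3.2) follows from the identity

$$\phi(t)-e^{-t^2/2}=\int_0^te^{(v^2-t^2)/2}\big(\phi'(v)+v\phi(v)\big)\,dv,$$

in which the exponential factor is at most one. □

## 4. Proofs of the two theorems

We write $U_n$, $a_n$ and $b_n$ for the quantities of Section 3, which are defined for large $n$ by (C2), and keep the abbreviations $\xi_j$, $Y$, $q$, $H$ and $A_1$. Expanding the square shows that the left-hand side of (1.1) equals

$$\sqrt{1-1/n}\;U_n+R_n+T_n,\tag{4.1}$$

where

$$R_n=\frac1{\sqrt2\,n\sigma_n}\sum_{j=1}^n\big(|\xi_j|^2-E[|\xi_j|^2]\big),\qquad T_n=\frac{\sqrt2}{\sigma_n}\,\mu_n^\top\tilde\xi_n.$$

Condition (C3) gives $E[T_n^2]=2\mu_n^\top V_n\mu_n/\sigma_n^2\to0$, while (C1) and (C2) give $\rho_n/\sigma_n\to0$. By Lemma 1, Lévy's continuity theorem and Slutsky's lemma, (1.1) therefore follows once we have

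$$a_n\to0,\qquad b_n\to0,\qquad R_n=o_p(1).\tag{4.2}$$

**Proof of Theorem 1.** Conditions (1.4) and (1.3) say that $E[Y^4]=o(n^2)$ and $E[q^2]=1+\operatorname{Var}[q]=o(n)$. The Cauchy–Schwarz inequality and (3.1) yield

$$a_n^2\le E[Y^4]\,E[H^2]=\frac{E[Y^4]}N\to0,\qquad b_n^2\le E[q^2]\,E[A_1^2]\le\frac{2E[q^2]}n\to0.$$

By (1.2), $E[R_n^2]=\operatorname{Var}[|\xi_1|^2]/(2n\sigma_n^2)\to0$. This establishes (4.2). □

**Proof of Theorem 2.** Since $q\le\rho_n|\xi_1|^2/\sigma_n^2$, conditions (C1), (C2) and (L) give

$$\lambda_n=E\big[Y^2\mathbf 1[|\xi_1|>\sqrt n]\big]=E\big[q\,\mathbf 1[|\xi_1|>\sqrt n]\big]\le\frac{\rho_nL_n(1)}{\sigma_n^2}\to0.$$

If neither $|\xi_1|$ nor $|\xi_2|$ exceeds $\sqrt n$, then $|H|\le n/(\sigma_n\sqrt N)\le2/\sigma_n$. Hence

$$a_n\le2\lambda_n+2/\sigma_n\to0.$$

If $|\xi_1|\le\sqrt n$, then $q\le\sqrt{n\rho_nq}/\sigma_n$. The Cauchy–Schwarz inequality, $E[q]=1$ and (3.1) thus give

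$$b_n\le\lambda_n+\frac{\sqrt{n\rho_n}}{\sigma_n}\,E\big[\sqrt q\,|A_1|\big]\le\lambda_n+\frac{\sqrt{2\rho_n}}{\sigma_n}\to0.$$

Finally, split each $|\xi_j|^2$ in $R_n$ according to whether $|\xi_j|\le\epsilon\sqrt n$, and center the two parts separately. The bounded part has second moment at most $\epsilon^2n\operatorname{trace}(V_n)$, and the other part has mean $L_n(\epsilon)$. Bounding the first sum in $L_2$ and the second in $L_1$, we find

$$E[|R_n|]\le\epsilon\,\frac{\sqrt{\operatorname{trace}(V_n)}}{\sigma_n}+\frac{2L_n(\epsilon)}{\sigma_n}.$$

By (C2), (C4) and (L), the right-hand side vanishes when first $n\to\infty$ and then $\epsilon\to0$. This establishes (4.2). □
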